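# Two Scalings, One Double Pole: A Short Proof of the Bayesian Complexity of a Two-Branch Regressor

Claude

*Autonomous unpublished manuscript*

**Abstract**

A two-branch regressor with an affine gate is quadratic regression in which the curvature is a product of two parameters. Mehrabian and Mazloum (2026) proved that a Gaussian prior on this model induces a logarithmically singular prior on the coefficients. On linear truth they obtained the real log canonical threshold (RLCT) pair $(3/2,2)$ and a $\log\log n$ gain in log Bayes factor over quadratic regression. They treated compactly supported priors separately, through singular learning theory. We give one elementary proof for both kinds of prior. The logarithm comes from comparing the prior with the indicator of a square. The zeta function is continued by applying Euler's identity twice, because the loss is homogeneous in two different ways. The order of its pole and the asymptotics of the evidence then follow from the prior mass of a small ball, which is needed only up to constant factors. The proof uses no normal forms, resolution of singularities, or Laplace approximation, and it covers every Schwartz prior that is positive at some true parameter.

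## 1 Introduction

The marginal likelihood of a singular statistical model is governed by its RLCT $\lambda$ and multiplicity $m$, through the penalty $\lambda\log n-(m-1)\log\log n$ (Watanabe, 2009). Mehrabian and Mazloum (2026), henceforth MM, determined this penalty for a minimal routed model. They found $\lambda=3/2$, with $m=2$ when the truth is linear and the prior reaches the parameters at which the gate is constant and the two slopes agree.

Their proof has two tracks. For compactly supported priors, it stratifies the true parameters, derives a normal form on each stratum, and invokes two theorems of Watanabe that rest on resolution of singularities. For the Gaussian prior, it expands the induced density with a refined remainder, extracts the pole in spherical coordinates, and carries out a Laplace approximation with a randomly shifted logarithm.

We replace both tracks with a single argument. Its tools are changes of variables, integration by parts, the law of large numbers, and Chebyshev's inequality.

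**Contributions.**

- **Induced prior.** One pointwise inequality gives the logarithmic singularity, its coefficient, and a globally bounded remainder (Theorem 4.1). This determines the prior mass of a small ball up to constants (Lemma 4.2).
- **Singular complexity.** Two integrations by parts continue the zeta function past its leading pole, and the ball mass gives the order of that pole (Theorem 5.1). No finer information about the density is needed.
- **Model selection.** One two-sided bound on the likelihood handles the routed model and both baselines, including the misspecified one (Lemma 6.1 and Theorem 6.2).

**Scope.** The main result of MM is stated in their Theorems 5.2, 5.3, 6.3 and 6.4, and we prove all four in full. The proof also settles a case they leave unclassified: priors that are positive at some true parameter and vanish on the collapsed stratum, although their support meets it. We do not revisit their auxiliary results, such as the local extensions to sigmoid gates and vector inputs.

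## 2 Related Work

The model, its coordinates, the fiber integral (3), and the results for Gaussian and compactly supported priors are due to MM. We know of no other proof of their theorems. Product singularities are familiar from reduced-rank regression (Aoyagi and Watanabe, 2005). Once the general theory is granted, the local pair $(3/2,2)$ follows from the sum and product rules of Lin (2017); see Ferry et al. (2026) for a recent use of these rules. That route depends on resolution of singularities and does not give the induced density.

The description of the RLCT by volumes of sublevel sets is standard (Watanabe, 2009), as is the control of evidence by the prior mass of small neighborhoods (Ghosal et al., 2000). Closest in spirit to our treatment of the evidence is Bhattacharya et al. (2020), who use elementary probability to bound evidence integrals that are already in monomial form. Lemma 6.1 belongs to this line of argument.

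The logarithmic singularity of a product of normal variables is classical (Craig, 1936). Kariya (2026) computes the logarithmic volume of the fibers of a product in a rectangle, which is the computation we apply to our comparison function. The logarithmic pole of the horseshoe prior is known to produce $\log\log n$ terms in Kullback–Leibler risk (Carvalho et al., 2010) and in Bayes factors (Datta et al., 2026).

Continuing complex powers by integration by parts is the method of Gel'fand and Shilov (1964) and Bernstein (1972). We use the idea but none of their theorems. The observation specific to this model is that two Euler operators supply the required identity explicitly.

## 3 Setup

**Definition 3.1 (Two-branch routed model).** For $x\in\mathbb R$, let
$$f(x;\theta)=(\tfrac12+rx)(a_0+a_1x)+(\tfrac12-rx)(b_0+b_1x).$$
Put $s_j=(a_j+b_j)/2$, $\delta_j=(a_j-b_j)/2$ and $\theta=(s_0,\delta_0,s_1,\delta_1,r)$. Then $f(x;\theta)=p_0+p_1x+p_2x^2$, where
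$$p=\Phi(\theta)=(s_0,\ s_1+2r\delta_0,\ 2r\delta_1).$$

The data are i.i.d. copies of $(x,y)$ with $y=q_0+q_1x+q_2x^2+\varepsilon$. Here $x\sim\mathcal N(0,1)$ and $\varepsilon\sim\mathcal N(0,\sigma^2)$ are independent, and $\sigma^2$ is known. With $\Delta=p-q$, the Kullback–Leibler loss is
$$K(\theta)=Q(\Delta)=\frac{\Delta_0^2+\Delta_1^2+3\Delta_2^2+2\Delta_0\Delta_2}{2\sigma^2}\asymp|\Delta|^2, \tag{1}$$
where $\asymp$ means that the ratio lies between two positive constants. The set of true parameters is $W_0=\Phi^{-1}(q)$. For $q_2=0$ it contains the *collapsed stratum*
$$S_C=\{(q_0,\delta_0,q_1,0,0):\delta_0\in\mathbb R\}.$$

**Priors.** Throughout, $\varphi$ is a Schwartz probability density on $\mathbb R^5$: it is smooth, and it decays faster than every power, together with all its derivatives. This class contains the smooth compactly supported priors. It also contains the Gaussian prior $\varphi_G$, under which the five coordinates are independent and centered, with positive standard deviations $\tau_{s_0},\tau_{\delta_0},\tau_{s_1},\tau_{\delta_1},\tau_r$.

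The prior *reaches* a set if it is positive at some point of that set, and hence near that point. Define
$$m=\begin{cases}2,&\text{if } q_2=0 \text{ and } \varphi \text{ reaches } S_C,\\ 1,&\text{otherwise.}\end{cases}$$
The Gaussian prior always reaches $W_0$, and it has $m=2$ exactly when $q_2=0$. We write $\mu$ for the law of $p=\Phi(\theta)$ under $\varphi$. All moments of $\mu$ are finite.

**RLCT.** For $\Re s>0$, let $\zeta(s)=\int K(\theta)^s\varphi(\theta)\,d\theta$. If the rightmost pole of its meromorphic continuation is $-\lambda$, the *RLCT pair* consists of $\lambda$ and the order of that pole. The *local* pair at a point $\theta^*\in W_0$ with $\varphi(\theta^*)>0$ is the pair of the prior proportional to $\chi\varphi$. Here $\chi\ge0$ is a smooth bump, positive at $\theta^*$, with sufficiently small support.

## 4 The Induced Prior

Write $\bar p=(p_0,p_1)$, $\bar q=(q_0,q_1)$ and $\log_+=\max(\log,0)$.

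**Theorem 4.1 (Pushforward density).** *The measure $\mu$ has a Lebesgue density $\rho$ that is smooth on $\{p_2\ne0\}$.*

(a) *There is a bounded function $B$ such that, for $p_2\neq0$,*
$$\rho(p)=A(\bar p)\log_+\frac1{|p_2|}+B(p),\qquad A(\bar p)=\int_{\mathbb R}\varphi(p_0,\delta_0,p_1,0,0)\,d\delta_0. \tag{2}$$

(b) *For $\varphi_G$, put $C_G=((2\pi)^2\tau_{s_0}\tau_{\delta_1}\tau_r)^{-1}$. For $p_2\ne0$,*
$$\rho_G(p)=C_Ge^{-p_0^2/(2\tau_{s_0}^2)}\int_0^\infty\frac{\exp\Big(-\frac{r^2}{2\tau_r^2}-\frac{p_2^2}{8\tau_{\delta_1}^2r^2}-\frac{p_1^2}{2(\tau_{s_1}^2+4\tau_{\delta_0}^2r^2)}\Big)}{r\sqrt{\tau_{s_1}^2+4\tau_{\delta_0}^2r^2}}\,dr>0, \tag{3}$$
*and the coefficient in* (2) *is*
$$A_G(\bar p)=\frac{C_G}{\tau_{s_1}}\exp\Big(-\frac{p_0^2}{2\tau_{s_0}^2}-\frac{p_1^2}{2\tau_{s_1}^2}\Big)>0.$$

**Lemma 4.2 (Mass of a small ball).** *If $\varphi$ reaches $W_0$, then*
$$V(t):=\mu\{|p-q|\le t\}\asymp t^3\log^{m-1}(e/t),\qquad 0<t\le1.$$

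**Intuition.** Put $w=2\delta_1$, so that $p_2=wr$. The density of a product is an integral along a hyperbola against $dr/|r|=dw/|w|$. The indicator of a square contributes an exact logarithm. Subtracting it leaves an error of size $|r|+|w|$, and each of these two terms cancels one of the two denominators. The proofs are in Appendix A.

## 5 Singular Complexity

**Theorem 5.1 (RLCT under Schwartz priors).** *If $\varphi$ reaches $W_0$, then $\zeta$ extends meromorphically to $\mathbb C$, and the RLCT pair is $(3/2,m)$. At a true parameter where $\varphi$ is positive, the local pair is $(3/2,2)$ if $q_2=0$ and the point lies in $S_C$, and it is $(3/2,1)$ otherwise.*

Theorems 4.1 and 5.1 together contain Theorems 5.2 and 5.3 of MM.

**Intuition.** On linear truth the loss is $Q(u,v,wr)$, with $(u,v)=\bar p-\bar q$. It is homogeneous of degree two in $(u,v,w)$, and also in $(u,v,r)$. Each homogeneity permits an integration by parts that produces a factor $1/(2s+3)$. After both, the remaining integral converges beyond $s=-3/2$. The proof is in Appendix B.

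## 6 Bayesian Consequences

The likelihood depends on $\theta$ only through $p$. Hence, for every dataset, the routed model has the same evidence and the same coefficient posterior as quadratic regression with prior $\rho$. It remains to study models that are linear in their coefficients.

**Lemma 6.1 (Evidence from prior mass).** *Let $h(x)\in\mathbb R^k$ be a feature vector with $\mathbb E[hh^\top]$ finite and positive definite. Let $\ell_n(p)$ be the log-likelihood of the model $y\mid x\sim\mathcal N(p^\top h(x),\sigma^2)$. Suppose that, for some $p^\circ\in\mathbb R^k$, the residual $\eta=y-h(x)^\top p^\circ$ satisfies $\mathbb E[\eta h]=0$ and $\mathbb E|\eta h|^2<\infty$. Let $\nu$ be a probability measure on $\mathbb R^k$ such that, for some $j\in\{0,1\}$,*
$$\nu\{|p-p^\circ|\le t\}\asymp t^k\log^j(e/t),\qquad 0<t\le1.$$
*Then*
$$\log\int e^{\ell_n(p)}\,\nu(dp)=\ell_n(p^\circ)-\frac k2\log n+j\log\log n+O_p(1).$$

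**Theorem 6.2 (Marginal likelihood and Bayes factors).** *Suppose that $\varphi$ reaches $W_0$. Let $Z_{R,n}$ be the marginal likelihood of the routed model, and let $\ell_n^\star$ be the log-likelihood of the true conditional density. Then*
$$\log Z_{R,n}=\ell_n^\star-\tfrac32\log n+(m-1)\log\log n+O_p(1). \tag{4}$$
*Let $Z_{Q,n}$ and $Z_{L,n}$ be the marginal likelihoods of quadratic and linear regression with the same $\sigma^2$. Assume that their prior densities are continuous and positive near $q$ and near $(q_0+q_2,q_1)$, respectively. Put $\mathrm{BF}_{R:Q,n}=Z_{R,n}/Z_{Q,n}$ and $\mathrm{BF}_{R:L,n}=Z_{R,n}/Z_{L,n}$. For $\varphi=\varphi_G$, the following hold.*

(a) *If $q_2=0$, then*
$$\log\mathrm{BF}_{R:Q,n}=\log\log n+O_p(1),\qquad \log\mathrm{BF}_{R:L,n}=-\tfrac12\log n+\log\log n+O_p(1).$$

(b) *If $q_2\ne0$, the least Kullback–Leibler loss of the linear model is $\kappa_L=q_2^2/\sigma^2$, and*
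$$\log\mathrm{BF}_{R:Q,n}=O_p(1),\qquad \log\mathrm{BF}_{R:L,n}=n\kappa_L+O_p(\sqrt n).$$

This theorem contains Theorems 6.3 and 6.4 of MM. The proofs are in Appendix C.

**Interpretation.** Up to a factor $e^{O_p(1)}$, the evidence is the likelihood at $p^\circ$ times the prior mass within distance $n^{-1/2}$ of $p^\circ$. On linear truth, the Gaussian routed prior gives this ball more mass than a smooth coefficient prior does, by a factor of order $\log n$.

## 7 Discussion and Limitations

The argument does not distinguish Gaussian from compactly supported priors, except to write down formula (3). Table 1 lists the steps that it removes.

Table 1: Ingredients of the two proofs.

| Conclusion | MM | This paper |
|---|---|---|
| Logarithmic density | Singular change of variables, Gaussian convolution, small-$r$ expansion, exponential integral | Density of a product, inequality (7) |
| RLCT, Gaussian prior | Refined remainder for the density, pole extraction in spherical coordinates | Euler's identity, ball mass |
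| RLCT, compact priors | Stratification, Morse–Bott and product normal forms, Watanabe's local-to-global rule | The same argument |
| Evidence, Gaussian prior | Localization, Laplace approximation with a random logarithmic weight | Inequality (11), ball mass |
| Evidence, compact priors | Watanabe's marginal-likelihood theorem | The same argument |
| Baselines | Cited regular and misspecified asymptotics | The same argument |

Two-sided bounds do not identify the $O_p(1)$ terms, which the theorems of MM also leave unspecified. The proof uses the exact product $p_2=wr$ and a log-likelihood that is quadratic in $p$, so it does not apply as written to nonlinear gates. Priors that vanish on all of $W_0$ are outside its scope.

---

**Appendix roadmap.** Appendices A, B and C prove the results of Sections 4, 5 and 6, respectively. They use no result from the references.

## A Integration Along Hyperbolas

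*Proof of Theorem 4.1.* Put $w=2\delta_1$. The joint density of $(\bar p,w,r)$ is
$$g(\bar p,w,r)=\frac12\int_{\mathbb R}\varphi(p_0,\delta_0,p_1-2r\delta_0,w/2,r)\,d\delta_0. \tag{5}$$
It is Schwartz, because that class is preserved by polynomial changes of variables with polynomial inverse and by integrating out a variable. Note that $A(\bar p)=2g(\bar p,0,0)$. Since $p_2=wr$, the vector $p$ has density
$$\rho(p)=\int_{\mathbb R}g(\bar p,p_2/r,r)\,\frac{dr}{|r|}=\int_{\mathbb R}g(\bar p,w,p_2/w)\,\frac{dw}{|w|},\qquad p_2\ne0. \tag{6}$$
When $p_2$ stays away from $0$, every $p$-derivative of the first integrand decays uniformly, faster than any power, as $r\to0$ and as $|r|\to\infty$. Thus $\rho$ is smooth on $\{p_2\neq0\}$.

**Part (a).** There is a constant $C$ such that, for all $\bar p,w,r$,
$$\Big|g(\bar p,w,r)-g(\bar p,0,0)\mathbf 1_{[-1,1]^2}(w,r)\Big|\le C\Big(\frac{|w|}{1+w^2}+\frac{|r|}{1+r^2}\Big). \tag{7}$$
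Inside the square this holds because $g$ is Lipschitz. Outside it holds because $g=O(1/\max(|w|,|r|))$.

Integrate along $wr=p_2$ against $dr/|r|=dw/|w|$. The function $g$ gives $\rho(p)$. The indicator restricts $r$ to $|p_2|\le|r|\le1$, so its integral is $2\log_+(1/|p_2|)$. Each fraction on the right of (7) integrates to $\pi$. This proves (2), with $|B|\le2\pi C$.

**Part (b).** The first integrand in (6) is the joint density of $(p,r)$. Under $\varphi_G$ and given $r$, the coordinates $p_0,p_1,p_2$ are independent centered normals with variances
$$\tau_{s_0}^2,\qquad \tau_{s_1}^2+4\tau_{\delta_0}^2r^2,\qquad 4\tau_{\delta_1}^2r^2.$$
Multiplying their densities by that of $r$ and using evenness in $r$ gives (3). The formula for $A_G$ is the definition of $A$ evaluated at $\varphi_G$. □

*Proof of Lemma 4.2.* Since $V$ is nondecreasing and at most $1$, it suffices to treat small $t$.

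First, $\rho$ is bounded below near $q$. By (5) and the hypothesis, $g(\bar q,w^*,r^*)>0$ for some $w^*,r^*$ with $w^*r^*=q_2$. If $w^*=r^*=0$, we may move $r^*$ slightly and keep both properties. By the symmetry of (6) in $w$ and $r$, we may therefore assume $r^*\ne0$. Restricting the first integral in (6) to a small interval around $r^*$ gives $\rho\ge c>0$ near $q$, off the plane $p_2=0$. Hence $V(t)\ge ct^3$.

If $q_2\ne0$, then $\rho$ is also bounded above near $q$, so $V(t)\asymp t^3$.

If $q_2=0$, use (2) and the fact that $A$ is Lipschitz:
$$\begin{aligned}
V(t)&=t^3\int_{|z|\le1}\Big[\big(A(\bar q)+O(t)\big)\Big(\log\frac1t+\log\frac1{|z_2|}\Big)+O(1)\Big]dz\\
&=\frac{4\pi}3A(\bar q)\,t^3\log\frac1t+O(t^3).
\end{aligned}$$
The number $A(\bar q)$ is the integral of $\varphi$ along $S_C$. It is positive if $m=2$ and zero if $m=1$. Together with $V(t)\ge ct^3$, this proves the lemma. □

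## B Two Scalings and the Zeta Function

*Proof of Theorem 5.1.*

**Step 1: Continuation.** Suppose first that $q_2=0$. Use the coordinates $(u,v,w,r)$ with $(u,v)=\bar p-\bar q$. Then $\Delta=(u,v,wr)$, $K=Q(\Delta)$, and $\zeta(s)=\int_{\mathbb R^4}K^sg$.

By (1) and the arithmetic–geometric mean inequality, $K\ge c|uvwr|^{2/3}$. Also $|\Delta_i|\le CK^{1/2}$. So for every Schwartz function $\psi$ and every monomial $\Delta^\alpha$,
$$\int K^s\Delta^\alpha\psi\quad\text{converges absolutely and is holomorphic for }\ \Re s>-\frac{3+|\alpha|}2. \tag{8}$$

Put $D=u\partial_u+v\partial_v$, $E_w=D+w\partial_w$ and $E_r=D+r\partial_r$. Each field $E\in\{E_w,E_r\}$ has divergence $3$ and satisfies Euler's identity $EK=2K$. For $\Re s>1$, integration by parts therefore gives
$$(2s+3)\int K^s\psi=-\int K^sE\psi.$$
Apply this once with each field:
$$(2s+3)^2\zeta(s)=\int K^sE_wE_rg=\int K^s\big(u\,\partial_u g_1+v\,\partial_v g_1+wr\,\partial_w\partial_rg\big), \tag{9}$$
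where $g_1=(D+w\partial_w+r\partial_r)g$ is Schwartz. Every term on the right contains a coordinate of $\Delta$. By (8), the right side is holomorphic for $\Re s>-2$.

The same step applies with $K^s\Delta^\alpha$ in place of $K^s$, with $2s+3+|\alpha|$ in place of $2s+3$, and with any Schwartz function in place of $g$. It raises $|\alpha|$ by one, so repeating it continues $\zeta$ to $\mathbb C$.

If $q_2\neq0$, one scaling suffices. Take $\chi\in C_c^\infty(\{p_2\ne0\})$ equal to $1$ near $q$. The integral $\int Q(\Delta)^s(1-\chi)\,d\mu$ is entire, because $Q$ is bounded away from zero on the support of $1-\chi$ and $\mu$ has all moments. The function $\chi\rho$ is Schwartz on $\mathbb R^3$, where (8) also holds. The field $\Delta\cdot\nabla$ gives
$$(2s+3)\int Q^s\chi\rho\,dp=-\sum_i\int Q^s\Delta_i\,\partial_i(\chi\rho)\,dp,$$
and we repeat as before.

**Step 2: Order of the pole.** For real $s\in(-3/2,-1]$, equation (1), Tonelli's theorem and Lemma 4.2 give
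$$\int K^s\varphi\,d\theta\asymp\int|\Delta|^{2s}d\mu=2|s|\int_0^\infty t^{2s-1}V(t)\,dt\asymp\int_0^1t^{2s+2}\log^{m-1}(e/t)\,dt\asymp\frac1{(2s+3)^m}.$$
Here the range $t>1$ contributes only a bounded amount. The integral defining $\zeta$ therefore converges and is holomorphic on $\Re s>-3/2$, and its continuation has a pole of order exactly $m$ at $-3/2$.

For the local statement, apply this result to the prior cut off near $\theta^*$. That prior reaches $W_0$. When $q_2=0$, it reaches the closed set $S_C$ exactly when $\theta^*\in S_C$, provided its support is small enough. □

## C Evidence from Prior Mass

*Proof of Lemma 6.1.* Write $V_\nu(t)=\nu\{|p-p^\circ|\le t\}$ and
$$L(N)=\int e^{-N|p-p^\circ|^2}\nu(dp)=\int_0^\infty2te^{-t^2}V_\nu(t/\sqrt N)\,dt.$$
For $N\ge1$ and $t>0$ we have $V_\nu(t/\sqrt N)\le C(1+t^k)V_\nu(1/\sqrt N)$. This follows from monotonicity for $t\le1$, from the hypothesis for $1\le t\le\sqrt N$, and from the hypothesis and $V_\nu\le1$ for larger $t$. Also $L(N)\ge e^{-1}V_\nu(1/\sqrt N)$. Hence
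$$L(N)\asymp V_\nu(1/\sqrt N)\asymp N^{-k/2}\log^jN,\qquad N\ge2. \tag{10}$$

Put $z=\sqrt n\,(p-p^\circ)$. Expanding the squares gives the exact identity $\ell_n(p)-\ell_n(p^\circ)=\xi_n^\top z-z^\top H_nz$, where
$$\xi_n=\frac1{\sigma^2\sqrt n}\sum_{i=1}^n\eta_ih(x_i),\qquad H_n=\frac1{2\sigma^2n}\sum_{i=1}^nh(x_i)h(x_i)^\top.$$
By Chebyshev's inequality, $\xi_n=O_p(1)$. By the law of large numbers, there are constants $c_1,c_2>0$ such that the eigenvalues of $H_n$ lie in $[2c_1,c_2]$ with probability tending to one. On that event, use $|\xi_n^\top z|\le c_1|z|^2+R_n$, where $R_n=|\xi_n|^2/(4c_1)=O_p(1)$. This gives
$$e^{-R_n}L\big((c_1+c_2)n\big)\le\int e^{\ell_n(p)-\ell_n(p^\circ)}\nu(dp)\le e^{R_n}L(c_1n). \tag{11}$$
Take logarithms and apply (10). □

*Proof of Theorem 6.2.* Apply Lemma 6.1 with $h=(1,x,x^2)^\top$, $p^\circ=q$ and $\eta=\varepsilon$. For $\nu=\mu$, Lemma 4.2 gives $j=m-1$, which proves (4). For the quadratic baseline $j=0$, so
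$$\log Z_{Q,n}=\ell_n^\star-\tfrac32\log n+O_p(1).$$

For the linear baseline, take $h=(1,x)^\top$ and $p^\circ=(q_0+q_2,q_1)$. The residual $\eta=\varepsilon+q_2(x^2-1)$ has all moments and is orthogonal to $1$ and $x$. Thus $p^\circ$ minimizes the Kullback–Leibler loss, and the minimum is
$$\kappa_L=\frac{\mathbb E[\eta^2-\varepsilon^2]}{2\sigma^2}=\frac{q_2^2}{\sigma^2}.$$
Lemma 6.1 with $k=2$ and $j=0$ gives
$$\log Z_{L,n}=\ell_n^\star-\frac1{2\sigma^2}\sum_{i=1}^n(\eta_i^2-\varepsilon_i^2)-\log n+O_p(1).$$
If $q_2=0$, the sum vanishes. Otherwise, by Chebyshev's inequality, the sum divided by $2\sigma^2$ equals $n\kappa_L+O_p(\sqrt n)$. Subtracting the two baseline expansions from (4) proves (a) and (b). □
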